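# Flow Deviation for *k*-Splittable Delay Constrained Routing: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

Truffot, Duhamel, and Mahey state that their flow deviation algorithm solves a relaxation of the *k*-splittable delay constrained routing problem to relative accuracy ε. We show that this is false as stated, already for unit capacities and *k* = 2. We then prove the same conclusion under one additional hypothesis: the last iteration starts from a flow whose relaxed path delays are equal. As in their proof, capacities are at least 1 and the stopping threshold is the one derived in their appendix. An averaging step, which never increases the objective, enforces the hypothesis. The proof is short and uses no Hessian.

**Keywords:** end-to-end delay; flow deviation; Frank–Wolfe gap; exponential potential; *k*-splittable flow

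## 1. INTRODUCTION

The *k*-splittable delay constrained routing problem asks for a routing of one demand on at most *k* paths whose largest end-to-end delay is as small as possible. Truffot, Duhamel, and Mahey [8] treat it by branch-and-price. They compute lower bounds by applying the Frank–Wolfe, or flow deviation, method [4, 5] to an exponential potential $\phi$ of the kind studied by Xu [9]. Their Theorem 1 asserts that $(1-\epsilon)\phi\le\min\phi$ when the method stops.

The proof in [8] adapts an analysis of Bienstock and Raskina [2]. It computes the Hessians of the delays, applies Gershgorin's theorem, and bounds the second derivative of $\phi$ along a segment. We know of no other proof. It also relies on the convexity of the relaxed arc delays, which does not hold. On an arc of unit capacity shared by two paths, the function in question is a multiple of $x^1/(1-x^1-x^2)$, whose Hessian has determinant $-(1-x^1-x^2)^{-4}<0$. Appendix B of [8] tests the Hessian at $x$ only against the vector $x$. The nonconvexity of such fractions is known, and Ben-Ameur et al. [1] compute their convex envelope.

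**Theorem 1 of [8] cannot be proved as stated, because it is false** (Theorem 2 below). Our main contribution is a short proof of a corrected version (Theorem 1), for capacities at least 1 and the threshold of [8, (54)]. Every run ends with a small Frank–Wolfe gap. The original conclusion follows whenever the relaxed delays are equal at the start of the last iteration, and averaging over the path indices guarantees this.

Several ingredients are borrowed. The choice of a trial step in a quadratic upper bound comes from [2, 8], and estimate (7) is essentially [8, (44), (48)]. Lacoste-Julien [7] bounds the Frank–Wolfe gap in the same way without convexity. Applying Hoeffding's lemma [6] to an exponential potential is standard in online learning [3], and averaging over a symmetry is folklore. Here identity (4) and Hoeffding's lemma replace the Hessian computations, and a convex minorant replaces the convexity claim.

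Section 2 recalls the model. Section 3 states the corrected guarantee, whose whole proof is in Appendices A–C. Section 4 gives the counterexample.

## 2. MATHEMATICAL FORMULATION

Consider a digraph with $m$ arcs, a demand $d>0$ from $s$ to $t$, and parameters $\lambda,\mu>0$. The capacities satisfy $1\le u_a\le U$, a normalization also made in [8, Appendix D]. There are $H=k$ path indices. We write $x_a^h$ for the flow of index $h$ on arc $a$, and $x_a=\sum_h x_a^h$.

The feasible set $P$ of the relaxation, called (CR2) in [8], consists of the vectors $x$ such that:

- each $x^h$ is a nonnegative $(s,t)$-flow, and the values of these flows add up to $d$;
- $x_a\le u_a$ for every arc $a$;
- for each $h$, some nonnegative unit $(s,t)$-flow $y^h$, with inflow at most 1 at every node, satisfies $x_a^h\le u_ay_a^h$ for all $a$.

The set $P$ is a polytope, invariant under permutations of the indices. Let $S=\{x\in P: x_a<u_a\ \forall a\}$, which we assume nonempty. On $S$, the relaxed delays and the potential are

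$$
\theta^h(x)=\sum_a\frac{\lambda x_a^h}{u_a(u_a-x_a)},\qquad
\phi(x)=\mu\ln\sum_{h=1}^H e^{\theta^h(x)/\mu}.
$$

We put $\phi=+\infty$ on $P\setminus S$ and $\phi^*=\min_P\phi>0$. Note that $\theta^h\le\phi$ for all $h$, and

$$
\nabla\phi(x)=\sum_h v_h\nabla\theta^h(x),\qquad
v_h=e^{(\theta^h(x)-\phi(x))/\mu},\qquad \sum_h v_h=1. \tag{1}
$$

The constant in the stopping rule of [8, (54)] is

$$
D(x)=32\lambda\,(U^2q^3+m)+\frac{4\lambda^2}{\mu}\,(Uq^2+m)^2,
\qquad q=\frac{H\phi(x)}{\lambda}. \tag{2}
$$

The listing of the algorithm in [8] has $Uq^3$ in place of $U^2q^3$. Appendix D covers that variant for $H\ge2$. The two constants coincide in our counterexample.

## 3. THE CORRECTED GUARANTEE

### 3.1. Two Bounds on the Potential

The first bound holds at every point of $S$.

**Proposition 1.** *For $x\in S$, $z\in P$, and $0\le\sigma\le1/4$,*

$$
\phi(x+\sigma(z-x))\le\phi(x)+\sigma\nabla\phi(x)^T(z-x)+\frac{\sigma^2}{4}D(x).
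$$

Appendix A contains the proof.

Call $x\in S$ *balanced* if $\theta^1(x)=\dots=\theta^H(x)$. At such a point the tangent plane of $\phi$ is a global lower bound. Define also the *average* $\hat x$ of $x$ by $\hat x_a^h=x_a/H$.

**Proposition 2.** *Let $x\in S$.*

*(a) If $x$ is balanced, then $\phi(z)\ge\phi(x)+\nabla\phi(x)^T(z-x)$ for all $z\in S$.*

*(b) The average $\hat x$ is a balanced point of $S$, and $\phi(\hat x)\le\phi(x)$.*

Appendix B contains the proof.

### 3.2. The Algorithm

Fix $0<\epsilon<1$. Steps 1–3 below are Algorithm 1 of [8], where the starting flow is $H$-splittable. Step 0 is our addition.

**Algorithm 1.** Start from any $x\in S$.

0. *(Optional averaging.)* Replace $x$ by $\hat x$.
1. Find $z\in P$ minimizing $\nabla\phi(x)^Tz$.
2. Find $x^+$ minimizing $\phi$ on the segment $[x,z]$.
3. If $\phi(x)-\phi(x^+)<\epsilon^2\phi(x)^2/D(x)$, stop. Otherwise set $x\leftarrow x^+$ and begin a new iteration.

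The algorithm terminates, because every iteration but the last lowers $\phi$ by at least $(\epsilon\phi^*)^2/D(x^0)$, where $x^0$ is the starting point.

**Theorem 1.** *Assume $1\le u_a\le U$ for all $a$, and let $D$ be given by (2). Let $x,z,x^+$ be the points in Steps 1–3 of the last iteration.*

*(i) With or without Step 0, the Frank–Wolfe gap $\Gamma=\nabla\phi(x)^T(x-z)$ satisfies $\Gamma<\epsilon\phi(x)$.*

*(ii) If $x$ is balanced, then*

$$
(1-\epsilon)\phi(x^+)\le(1-\epsilon)\phi(x)\le\phi^*. \tag{3}
$$

*In particular, (3) holds whenever Step 0 is used, and whenever $H=1$.*

Appendix C contains the proof.

Since $\phi\le\max_h\theta^h+\mu\ln H$, inequality (3) shows that the value $(1-\epsilon)\phi(x^+)-\mu\ln H$ reported by the algorithm is a lower bound on $\min_S\max_h\theta^h$.

The correction can also be made without Step 0. At an averaged point, $\partial\phi/\partial x_a^h$ does not depend on $h$, so the average of a solution of Step 1 is again a solution. If the initial flow is averaged and ties in Step 1 are broken in this way, then every iterate is balanced.

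## 4. A COUNTEREXAMPLE

The hypothesis in Theorem 1(ii) cannot be dropped.

**Theorem 2.** *For every $\epsilon\in(0,1/36)$ there are an instance with $H=2$ and unit capacities, and a 2-splittable starting flow, such that Algorithm 1 without Step 0 stops after one iteration with*

$$
(1-\epsilon)\phi(x^+)-\mu\ln H>\phi^*.
$$

Take $\lambda=1$, $\mu=1/\ln2$, and a large integer $N$. The network consists of three internally disjoint $(s,t)$-paths, with

$$
\ell_1=2,\qquad \ell_2=1,\qquad \ell_3=N(N+3)
$$

arcs of capacity 1. The demand is $d=2-\delta$, where $\delta=\frac2{N+2}+\frac1N$.

In this section, subscripts refer to the three paths. The polytope $P$ is described by

$$
x_j^h\ge0,\qquad \sum_jx_j^h\le1,\qquad x_j=x_j^1+x_j^2\le1,\qquad \sum_jx_j=d.
$$

Moreover $\theta^h=\sum_j\ell_jx_j^h/(1-x_j)$ and $\phi=\log_2(2^{\theta^1}+2^{\theta^2})$.

The starting flow $x$ has $x_1^1=N/(N+2)$ and $x_2^2=(N-1)/N$, with all other entries zero. Each index thus uses a single path, and

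$$
\theta^1(x)=N,\qquad \theta^2(x)=N-1,\qquad (v_1,v_2)=(\tfrac23,\tfrac13),\qquad \phi(x)=N+\log_2\tfrac32.
$$

**Property 1.** *Step 1 has a unique solution $z$, whose nonzero entries are $z_2^1=z_3^2=1-\delta$ and $z_2^2=\delta$. The gap satisfies $\Gamma<8/3$.*

*Proof.* By (1),

$$
\frac{\partial\phi}{\partial x_j^h}=\ell_j\left(\frac{v_h}{1-x_j}+\frac{v_1x_j^1+v_2x_j^2}{(1-x_j)^2}\right).
$$

The entries of $3\nabla\phi(x)$ are therefore as follows.

| | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| $h=1$ | $N^2+4N+4$ | $N^2+N$ | $2N^2+6N$ |
| $h=2$ | $N^2+3N+2$ | $N^2$ | $N^2+3N$ |

For $w\in P$ this gives $3\nabla\phi(x)^Tw=(N^2+4N)d-4N+R(w)$, where

$$
R(w)=4w_1^1+2w_1^2+(N^2+2N)w_3^1+N\Big(1-\sum_jw_j^2\Big)+3N(1-w_2).
$$

The five terms are nonnegative on $P$, and they all vanish exactly at $w=z$. Finally, $3\Gamma=R(x)=4N/(N+2)+1+3<8$. ∎

**Property 2.** $\phi(x)-\phi(x^+)=O(N^{-4})$.

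*Proof.* The point $z$ saturates path 2, so $\phi(z)=+\infty$. For $0\le\sigma<1$, put $g(\xi)=\xi/(1-\xi)$. The delays at $x_\sigma=x+\sigma(z-x)$ are

$$
\begin{aligned}
\theta^1(x_\sigma)&=2g\Big(\frac{(1-\sigma)N}{N+2}\Big)+N(1-\delta)g(\sigma),\\
\theta^2(x_\sigma)&=N-1+N\delta g(\sigma)+N(N+3)\,g\big((1-\delta)\sigma\big).
\end{aligned}
$$

Both are convex in $\sigma$, so they lie above their tangents at $0$. Let $\alpha$ and $\beta$ be the respective slopes of these tangents. Then

$$
\beta=N\delta+N(N+3)(1-\delta)=N^2-2,\qquad 2\alpha+\beta=-3\Gamma>-8.
$$

Set $\tau=\sigma\beta\ln2\ge0$. We have $2^{\sigma\alpha}\ge1-\tau/2-4\tau/\beta$ and $2^{\sigma\beta}\ge1+\tau+\tau^2/2$. Hence, for every $\sigma$,

$$
2^{\phi(x_\sigma)-\phi(x)}\ge\frac23\,2^{\sigma\alpha}+\frac13\,2^{\sigma\beta}
\ge1+\frac{\tau^2}6-\frac{8\tau}{3\beta}\ge1-\frac{32}{3\beta^2}.
$$

Taking logarithms gives the claim. ∎

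**Property 3.** $\phi^*\le35N/36+2$.

*Proof.* Send $1-3\delta/5$ on path 1 and $1-2\delta/5$ on path 2, sharing each amount equally between the two indices. This flow is in $S$, and both of its delays equal $35/(12\delta)-3/2$. Its potential exceeds this value by 1, and $\delta\ge3/(N+2)$. ∎

*Proof of Theorem 2.* Here $U=1$, $q=\Theta(N)$, and $m=\Theta(N^2)$. Thus $D(x)=\Theta(N^4)$, and for fixed $\epsilon$ the threshold in Step 3 is $\Theta(N^{-2})$. For large $N$, Property 2 shows that the algorithm stops after one iteration, with $\phi(x^+)\ge N$. Since $1-\epsilon>35/36$ and $\mu\ln H=1$, Property 3 completes the proof. ∎

## 5. CONCLUSION

The stopping rule of [8] certifies approximate stationarity, but by itself it does not certify approximate optimality. For capacities at least 1 and the constant (2), averaging over the path indices restores the announced guarantee.

Like the theorem it corrects, our result concerns the relaxation (CR2). Branching constraints can break the symmetry between indices, so averaging need not preserve feasibility at other nodes of the branch-and-price tree.

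## APPENDIX A. PROOF OF PROPOSITION 1

We use Hoeffding's lemma [6] in the following form. If $v$ is a probability vector and the numbers $\eta_h$ lie in an interval of length $L$, then

$$
\mu\ln\sum_hv_he^{\eta_h/\mu}\le\sum_hv_h\eta_h+\frac{L^2}{8\mu}.
$$

Let $x_\sigma=x+\sigma(z-x)$ and $\kappa=1/(1-\sigma)$. Denote the residual capacities at $x$, $z$, and $x_\sigma$ by

$$
r_a=u_a-x_a,\qquad r'_a=u_a-z_a,\qquad r_a(\sigma)=(1-\sigma)r_a+\sigma r'_a\ge r_a/\kappa.
$$

Put $M_p=\sum_au_a^{p-1}/r_a^p$ for $p=2,3$. Subtracting fractions gives the identity

$$
\eta_h:=\theta^h(x_\sigma)-\theta^h(x)=\sigma\sum_a\frac{b_a^h}{r_a(\sigma)},
\qquad b_a^h=\frac{\lambda}{u_a}\Big(z_a^h-x_a^h\frac{r'_a}{r_a}\Big). \tag{4}
$$

In particular, $\nabla\theta^h(x)^T(z-x)=\sum_ab_a^h/r_a$.

Each $b_a^h$ lies in $[-\lambda x_a/r_a,\lambda]$. This interval does not depend on $h$, contains $0$, and has length $\lambda u_a/r_a$. So all the $\eta_h$ lie in one interval of length at most $\sigma\kappa\lambda M_2$. Since also $|1/r_a(\sigma)-1/r_a|\le\sigma\kappa u_a/r_a^2$, we get

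$$
\eta_h\le\sigma\nabla\theta^h(x)^T(z-x)+\sigma^2\kappa\lambda M_3. \tag{5}
$$

By (1), $\phi(x_\sigma)-\phi(x)=\mu\ln\sum_hv_he^{\eta_h/\mu}$. Hoeffding's lemma and (5) now give

$$
\phi(x_\sigma)-\phi(x)\le\sigma\nabla\phi(x)^T(z-x)
+\sigma^2\Big[\kappa\lambda M_3+\frac{\kappa^2\lambda^2M_2^2}{8\mu}\Big]. \tag{6}
$$

The numbers $q_a=x_a/(u_ar_a)$ satisfy $\sum_aq_a=\sum_h\theta^h(x)/\lambda\le q$. Therefore

$$
M_p=\sum_a\frac{(1+u_aq_a)^p}{u_a}\le2^{p-1}\big(m+U^{p-1}q^p\big). \tag{7}
$$

As $\kappa\le\kappa^2\le2$, the bracket in (6) is at most $D(x)/4$. ∎

## APPENDIX B. PROOF OF PROPOSITION 2

The function

$$
\psi(z)=\mu\ln H+\frac1H\sum_h\theta^h(z)
=\mu\ln H+\frac\lambda H\sum_a\Big(\frac1{u_a-z_a}-\frac1{u_a}\Big)
$$

is convex on $S$. The arithmetic–geometric mean inequality gives $\phi\ge\psi$, with equality at balanced points.

If $x$ is balanced, then $v_h=1/H$, so $\nabla\phi(x)=\nabla\psi(x)$. Part (a) follows from $\phi(z)\ge\psi(z)\ge\psi(x)+\nabla\psi(x)^T(z-x)$.

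For (b), $\hat x$ is the mean of the $H$ cyclic shifts of $x$, so it lies in $S$. It is balanced and has the same aggregate flow as $x$. Hence $\phi(\hat x)=\psi(\hat x)=\psi(x)\le\phi(x)$. ∎

## APPENDIX C. PROOF OF THEOREM 1

Write $\phi=\phi(x)$ and $D=D(x)$, and take $\sigma=2\epsilon\phi/D$. Since $D\ge32\lambda(q^3+1)\ge32\lambda q=32H\phi$, we have $\sigma\le1/(16H)$. If $\Gamma\ge\epsilon\phi$, then Step 2 and Proposition 1 give

$$
\phi(x)-\phi(x^+)\ge\sigma\epsilon\phi-\frac{\sigma^2D}4=\frac{\epsilon^2\phi^2}{D}.
$$

This contradicts the stopping rule and proves (i).

If $x$ is balanced, Proposition 2(a) and the choice of $z$ give $\phi^*\ge\phi-\Gamma>(1-\epsilon)\phi$. Together with $\phi(x^+)\le\phi$, this proves (3). The point $x$ is balanced after Step 0 by Proposition 2(b), and every point is balanced when $H=1$. ∎

## APPENDIX D. THE CONSTANT IN THE ORIGINAL LISTING

This appendix is not needed for Theorem 1. Let $D'$ be (2) with $Uq^3$ in place of $U^2q^3$. We show that Theorem 1 also holds with $D'$ when $H\ge2$. We make no claim about $D'$ when $H=1$.

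The step in Appendix C still satisfies $\sigma\le1/(16H)\le1/32$. It is therefore enough to bound the bracket in (6) by $D'/4$ when $\kappa\le32/31$, in which case $\kappa^2\le16/15$. Put $W=Uq^2$. Expanding the powers in (7) gives

$$
M_2\le m+2q+W,\qquad M_3\le m+3q+3W+U^2q^3.
$$

Use $4qW\le W^2/2+8q^2$, $4qm\le q^2+4m^2$, and $q^2\le Wm$. We obtain $M_2^2\le\frac32W^2+15Wm+5m^2$, so

$$
\kappa^2M_2^2/8\le(W+m)^2-\tfrac45W^2. \tag{8}
$$

The arithmetic–geometric mean inequality gives $3q\le Uq^3+2$ and $3W\le U^2q^3/24+6Uq^3+4$. Thus $M_3\le\frac{25}{24}U^2q^3+7(Uq^3+m)$, so

$$
\kappa M_3\le\tfrac{11}{10}U^2q^3+8(Uq^3+m). \tag{9}
$$

Finally, $\phi\ge\mu\ln H$ implies $\lambda q/\mu\ge2\ln2$, whence $\frac45\lambda^2W^2/\mu\ge\frac{11}{10}\lambda U^2q^3$. Adding $\lambda^2/\mu$ times (8) to $\lambda$ times (9) gives the required bound. ∎
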